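\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\depth}{depth}

\title{Byzantine Multi-Agent Optimization by Committee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with private convex costs on $\R^d$, of whom up to $f$
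are Byzantine. Following Su and Vaidya, we ask for an exact minimizer of a
convex combination of the non-faulty costs in which at least $\gamma$ weights
exceed a threshold $\beta>0$. If every agent reports its cost, then
$\gamma=n-(d+1)f$ is achievable. Large fault-tolerant systems consult only a
small random committee. We determine what this does to $\gamma$: for smooth,
strongly convex costs, the best value that a small committee achieves with high
probability is
\[
\gamma=n-2^{\Theta(d)}f .
\]

If $\gamma>n-2^{\lfloor d/2\rfloor}f$, then every algorithm that reads fewer than
$\gamma$ cost functions fails with probability bounded away from zero. This holds
for nearly isotropic costs, for faulty agents that follow the protocol, and even
if the other agents may supply any prescribed number of bits. Conversely, for an
absolute constant $C$, a committee of $O((n/f)\log(2\kappa/\delta))$ agents
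achieves $\gamma=n-C^df$ and $\beta=1/(2n)$ with probability $1-\delta$, where
$\kappa$ bounds the condition numbers. Thus a constant number of agents can
solve the problem exactly for an arbitrarily large system with a constant
fraction of faults. No similarity or redundancy among the costs is assumed.
\end{abstract}

\section{System Model and Problem Formulation}\label{sec:model}

The agents $\calV=\{1,\dots,n\}$ communicate synchronously over a complete
network. An unknown set $\calF$ of at most $f$ agents is Byzantine, where
$1\le f<n/3$, and $\calN=\calV\setminus\calF$. Agent $i$ holds a cost
$h_i:\R^d\to\R$. For $\kappa\ge1$, let $\calC_\kappa$ be the class of
differentiable functions $h$ that are $\mu$-strongly convex and have a
$\kappa\mu$-Lipschitz gradient, for some $\mu>0$ that may depend on $h$. This
class is closed under averaging. We assume that the costs lie in $\calC_\kappa$.
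They may have unrelated minimizers and unrelated scales. We write $|\cdot|$ for
the Euclidean norm, and logarithms are natural.

Su and Vaidya \cite{SV1} showed that the average of the non-faulty costs cannot
be minimized in general. They proposed the relaxation in
Figure~\ref{fig:problem}, and we keep their name for it. For $d=1$ they proved
that the largest achievable $\gamma$ is $|\calN|-f$, which is $n-2f$ when
$|\calF|=f$.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Problem 3 with parameters $\beta,\gamma$.} The non-faulty agents output
a common point $\tilde x$ for which there are weights $\alpha_i\ge0$,
$i\in\calN$, with
\[
\tilde x\in\arg\min_{x\in\R^d}\sum_{i\in\calN}\alpha_ih_i(x),\qquad
\sum_{i\in\calN}\alpha_i=1,\qquad
|\{i\in\calN:\alpha_i>\beta\}|\ge\gamma .
\]
\end{minipage}}
\caption{The problem of \cite{SV1}, stated in $\R^d$.}\label{fig:problem}
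\end{figure}

The optimal algorithms of \cite{SV1} use a Byzantine broadcast by every agent.
Because of this expense, that report also gives a cheaper algorithm, which
reaches only about half of the agents. We ask how many agents have to be heard at
all. The weights in Problem 3 need only exist, so an agent can receive weight
without being consulted.

A \emph{committee algorithm of size $m$} runs in rounds. In each round some
agents are selected, on the basis of a common coin and of the earlier broadcasts.
Each selected agent sends a complete description of its cost by Byzantine
broadcast. At most $m$ agents are selected in total, and the output is a function
of the coins and the broadcasts. The set $\calF$ is fixed before any coin is
tossed. The faulty agents know all costs and all coins tossed so far. An
algorithm \emph{fails} when its output does not solve Problem 3.

Our results are the following. Here $C$ is an absolute constant.
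\begin{itemize}
\item (Theorem~\ref{thm:lower}, Corollary~\ref{cor:lower}) Let $\beta>0$,
$\kappa>1$ and $\gamma>n-2^{\ell}f$, where $1\le\ell\le d/2$. No committee
algorithm of size less than $\gamma$ has worst-case failure probability below
$2^{-\ell}$.
\item (Theorem~\ref{thm:upper}) If $f\le\epsilon C^{-d}n$, a two-round committee
algorithm of size $C^d\epsilon^{-1}\log(2\kappa/\delta)$ solves Problem 3 with
$\beta=\frac1{2|\calN|}$ and $\gamma=(1-\epsilon)n$, with probability at least
$1-\delta$.
\end{itemize}
Fix $d\ge2$, $\kappa>1$ and the ratio $f/n$, and let $n\to\infty$. Let
$\gamma^*$ be the supremum of the fractions $\gamma/n$ that can be achieved, for
some $\beta=\beta(n)>0$, with size $o(n)$ and failure probability $o(1)$. The two
results give
\begin{equation}\label{eq:main}
1-C^d\,\frac fn\;\le\;\gamma^*\;\le\;
\max\Big\{0,\;1-2^{\lfloor d/2\rfloor}\frac fn\Big\}.
\end{equation}
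Up to the left-hand value the committee size can be independent of $n$. Beyond
the right-hand value it must be linear in $n$. With full participation the
fraction $1-(d+1)f/n$ is achievable (Proposition~\ref{prop:full}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:lower} states
the impossibility results, which are proved in Appendix~\ref{app:lower}.
Section~\ref{sec:alg} contains the algorithms and their analysis.
Section~\ref{sec:ext} discusses limitations and open questions, and
Section~\ref{sec:sum} is a summary.

\section{Related Work}\label{sec:related}

Problem 3 was introduced for scalar arguments in \cite{SV1} and studied further
in \cite{SV3}. Work on vector arguments typically assumes redundancy among the
costs \cite{GV,ZLVL}, guarantees convergence to a region containing the optimum
\cite{KXS}, or assumes identically distributed data and bounds a statistical
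error \cite{YCRB}. We know of no earlier bounds for Problem 3 when most agents do
not report their costs.

The costs $|x-a_i|^2$ give Byzantine vector consensus, for which the geometric
threshold is $n>(d+1)f$ \cite{VG}. The same number governs the existence of core
points for voters with convex preferences \cite{Gr,Sc,St}.
Proposition~\ref{prop:full} is an application of that classical argument, and we
include it only as a benchmark. Committees have been used in Byzantine agreement
since Bracha \cite{Br}. For vector consensus they lose almost no resilience,
because a centerpoint of a random sample is an approximate centerpoint of the
whole set; see \cite{CEMST}. Dufay, Ghinea and Paramonov \cite{DGP} use
committees for convex agreement with resilience close to the Helly bound.
Theorem~\ref{thm:lower} shows that this does not carry over to Problem 3, even
when the Hessians are arbitrarily close to the identity.

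Without faults, Calafiore and Campi \cite{CC} showed that the solution of a
sampled convex program satisfies most of the unsampled constraints. For
gradients, Tian and Royset \cite{TR} showed that uniform laws of large numbers
can fail for nonsmooth convex functions in the plane. Areces, Duchi and Sommers
\cite{ADS1,ADS2} nevertheless find approximately stationary points of such
problems from samples. Their guarantee is a small population subgradient.
Problem 3 allows no residual and no weight on a faulty agent, and this is an
obstacle even for smooth costs.

We use several known ideas. The lower bound hides a string by replicated secret
sharing \cite{ISN}. The upper bound passes from the committee to the population
by sample compression \cite{LW}, and Lemma~\ref{lem:entropy} is the conditioning
argument of Csisz\'ar \cite{Cs}. Removing coordinates by combining points that
balance each other appears, for finite point sets, in Mulzer and Werner
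\cite{MW}. An exponential number also replaces the Helly number in the
Lipschitz selection theorem of Fefferman and Shvartsman \cite{FS}. That theorem
suggested the form of \eqref{eq:main}, but our proofs do not use it.

\section{Impossibility Results}\label{sec:lower}

The lower bound holds for a wider class than committee algorithms.

\begin{definition}
An algorithm is \emph{$(m,b)$-limited} if, for every value of its coins, there is
a map $\Phi$ with the following property. Whenever all agents follow the
protocol, the output equals $\Phi(S,(h_i)_{i\in S},a)$ for some $S\subseteq\calV$
with $|S|\le m$ and some $a\in\{0,1\}^b$.
\end{definition}

Both $S$ and $a$ may depend on all $n$ costs. A committee algorithm of size $m$
is $(m,0)$-limited. The definition also covers algorithms in which agents
volunteer for the committee, and algorithms in which the other agents vote on
proposals or send quantized gradients, up to a total of $b$ bits.

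\begin{theorem}\label{thm:lower}
Let $\beta>0$ and $\kappa>1$. Let $b\ge0$, $1\le\gamma\le n$ and $R,\ell\ge1$ be
integers with $2R\ell\le d$. For every $(\gamma-1,b)$-limited algorithm, the
supremum of the failure probability over costs in $\calC_\kappa$ and faulty sets
is at least
\[
\frac1{R2^\ell}\left\lceil
\frac{\gamma-\max\{0,\,n-R2^\ell f\}}{2^\ell f}\right\rceil .
\]
This holds even if the faulty agents follow the protocol with fixed costs in
$\calC_\kappa$.
\end{theorem}

Taking $R=1$, and then $\ell=5$ and $R=d/10$, gives the following.

\begin{corollary}\label{cor:lower}
The supremum in Theorem~\ref{thm:lower} is
\begin{enumerate}
\item[(a)] at least $2^{-\ell}$, if $1\le\ell\le d/2$ and $\gamma>n-2^\ell f$;
\item[(b)] at least $1/64$, if $10$ divides $d$, $n\ge3.2\,df$ and
$\gamma\ge n-1.6\,df$.
\end{enumerate}
\end{corollary}

For example, let $d=20$ and $f=n/1000$. Full participation achieves
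$\gamma=0.979\,n$ with certainty. By (a), an algorithm with failure probability
below $2^{-10}$ cannot guarantee weight to even one agent more than it consults.
Part (b) shows that near the full-participation value of $\gamma$ the failure
probability does not decay with $d$.

The proof is in Appendix~\ref{app:lower}. Its basic step uses two coordinates
$t$ and $s$. A set of agents is split into two halves that pull $t$ in opposite
directions. Near the middle of the range of $t$ lies a secret interval, which no
$\gamma-1$ agents can locate. All agents use $s$ to vote on which side of this
interval $t$ lies, and any $\gamma$ weights above $\beta$ force the correct sign
on $s$. That sign selects a half whose weight must be positive, and this half is
split again in the next pair of coordinates. After $\ell$ steps the output
depends on a group small enough to be entirely faulty.

\section{Proposed Algorithms}\label{sec:alg}

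Algorithm 1 consults every agent and serves as the benchmark. Algorithm 2 is the
committee algorithm. In both, a missing broadcast, or one that does not describe
a member of $\calC_\kappa$, is replaced by the cost $|x|^2$. Both analyses use
the following form of Brouwer's theorem.

\begin{lemma}\label{lem:brouwer}
Let $W\subset\R^d$ be a closed ball centered at $0$. For each $x\in W$ let a
vector $u(x)$ and an open neighborhood $N(x)$ of $x$ be given. Then there are
$x\in W$, at most $d+1$ points $x_p\in W$ with $x\in N(x_p)$, and numbers
$\lambda_p>0$ summing to $1$, such that
\[
\sum_p\lambda_p\ip{u(x_p)}{g(x)}\le0
\]
for every map $g:W\to\R^d$ that satisfies $\ip{g(y)}{y}\ge0$ on $\partial W$.
\end{lemma}

\begin{proof}
Take a finite subcover $\{N(x_p)\}$ and a subordinate partition of unity
$\{\lambda_p(\cdot)\}$, and put $v(x)=\sum_p\lambda_p(x)u(x_p)$. The map sending
$x$ to the projection of $x-v(x)$ onto $W$ has a fixed point $x$. There
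$v(x)=-tx$ with $t\ge0$, and $t=0$ unless $x\in\partial W$. Hence
$\ip{v(x)}{g(x)}\le0$. Carath\'eodory's theorem reduces the sum to at most $d+1$
terms.
\end{proof}

\subsection{Algorithm 1: Full Participation}

Suppose that $\gamma=n-(d+1)f\ge1$. For $A\subseteq\calV$ with $|A|=\gamma$,
write $g_A=\frac1\gamma\sum_{i\in A}\nabla h_i$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1}
\smallskip\hrule
\begin{description}
\item[Step 1:] Every agent sends its cost by Byzantine broadcast.
\item[Step 2:] By a fixed rule, output a point $x$ such that
$0\in\conv\{g_A(x):A\cap F=\emptyset\}$ for every $F\subseteq\calV$ with
$|F|\le f$.
\end{description}
\hrule\medskip

\begin{proposition}\label{prop:full}
Algorithm 1 solves Problem 3 with $\gamma=n-(d+1)f$ and any $\beta<1/n^2$.
\end{proposition}

\begin{proof}
Suppose that no point satisfies Step 2. Then each $x$ has a set $F(x)$ of size at
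most $f$ and a vector $u(x)$ such that $\ip{u(x)}{g_A}>0$ on a neighborhood
$N(x)$, for all $A$ disjoint from $F(x)$. Apply Lemma~\ref{lem:brouwer} to a ball
so large that all $g_A$ satisfy its boundary condition. Some $A$ avoids all the
sets $F(x_p)$, and $g_A$ contradicts the lemma.

Taking $F=\calF$ in Step 2, the output minimizes a convex combination of
non-faulty costs with all weights at most $1/\gamma$. The weights other than the
$\gamma-1$ largest sum to at least $1/\gamma$. So the $\gamma$-th largest is at
least $1/n^2$.
\end{proof}

\subsection{Algorithm 2: A Committee of Constant Size}

Running Algorithm 1 on a random committee gives a point that is valid for the
committee. By Theorem~\ref{thm:lower}, that point need not be valid for the
population. We therefore restrict the output to points that are determined by a
few members of the committee.

Let $\calM(d,\kappa)$ be the set of maps $g:\R^d\to\R^d$ such that, for all
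$x,y$,
\[
\ip{g(x)-g(y)}{x-y}\ge|x-y|^2,\qquad |g(x)-g(y)|\le\kappa|x-y| .
\]
We call these maps \emph{fields}. The class is convex. A field $g$ has a unique
zero $z$, and $|g(x)|\ge|x-z|$. The \emph{field of} $h\in\calC_\kappa$ is
$\nabla h/\mu$, where $\mu$ is the largest strong convexity constant of $h$. A
\emph{population} is a finitely supported probability measure $P$ on
$\calM(d,\kappa)$. Define
\[
\depth_P(x)=\min_{u\in\R^d}P\{g:\ip{u}{g(x)}\ge0\}.
\]
This is the Tukey depth of the origin among the vectors $g(x)$. When $d=0$ the
only point has depth $1$.

The next theorem is the main step. It says that a deep point can be recovered
exactly from a bounded number of fields and a bounded number of bits. It is
proved in Section~\ref{sec:lists}.

\begin{theorem}\label{thm:lists}
For all $d\ge0$ and $\kappa\ge1$ there is a map $\calL_{d,\kappa}$ that assigns
to each sequence of $10^d$ fields a non-empty list of at most $\Lambda(d,\kappa)$
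points of $\R^d$, where
$\log\Lambda(d,\kappa)=O(d^46^d\log(2\kappa))$, with the following property. For
every population $P$, some sequence of fields from the support of $P$ has a point
$x$ on its list with $\depth_P(x)\ge400^{-d}$.
\end{theorem}

Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Put
\[
\theta=400^{-d},\qquad k=\lceil14\,\epsilon^{-1}\log(4/\theta)\rceil,\qquad
M=\lceil C_0^d\log(2\kappa/\delta)\rceil,
\]
where $C_0$ is a sufficiently large absolute constant. A \emph{panel} is a
sequence of $k$ agents. Its field is the field of the average of their costs.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2}
\smallskip\hrule
\begin{description}
\item[Step 1:] Draw $M$ panels independently and uniformly from $\calV^k$. Their
members send their costs by Byzantine broadcast. Let $X$ be the union of the
lists $\calL_{d,\kappa}$ over all sequences of $10^d$ of the $M$ panel fields,
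with repetitions allowed.
\item[Step 2:] Draw $M$ new panels in the same way, and let their members send
their costs. Let $\widehat P$ be the empirical distribution of the new panel
fields.
\item[Step 3:] Output a point $\tilde x\in X$ that maximizes
$\depth_{\widehat P}$, breaking ties by a fixed rule.
\end{description}
\hrule\medskip

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds whenever
$f\le\epsilon C^{-d}n$. Algorithm 2 has size at most
$C^d\epsilon^{-1}\log(2\kappa/\delta)$. With probability at least $1-\delta$, its
output minimizes $\sum_{i\in\calN}\alpha_ih_i$ for a probability vector $\alpha$
on $\calN$ with
\begin{equation}\label{eq:kl}
\sum_{i\in\calN}\alpha_i\log(|\calN|\alpha_i)\le\epsilon/14 .
\end{equation}
In that event it solves Problem 3 with $\beta=\frac1{2|\calN|}$ and
$\gamma=(1-\epsilon)n$.
\end{theorem}

When $C^df\le n$, the choice $\epsilon=C^df/n$ gives $\gamma=n-C^df$ with size at
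most $(n/f)\log(2\kappa/\delta)$.

In the rest of this subsection, $P$ is the law of the field of a uniformly random
panel from $\calN^k$.

\begin{lemma}\label{lem:entropy}
If $\depth_P(x)\ge\theta/4$, then $\sum_{i\in\calN}\alpha_i\nabla h_i(x)=0$ for
some probability vector $\alpha$ satisfying \eqref{eq:kl}.
\end{lemma}

\begin{proof}
The vectors $\sum_i\alpha_i\nabla h_i(x)$ with $\alpha$ satisfying \eqref{eq:kl}
form a compact convex set $Z$. Fix $u\in\R^d$. Choose $(i_1,\dots,i_k)$ uniformly
among the panels in $\calN^k$ with $\sum_a\ip{u}{\nabla h_{i_a}(x)}\ge0$. There
are at least $\theta|\calN|^k/4$ such panels. By symmetry all the $i_a$ have the
same law $\alpha$, and $\ip{u}{\sum_i\alpha_i\nabla h_i(x)}\ge0$. Subadditivity
of the entropy $H$ gives
\[
kH(\alpha)\ge k\log|\calN|-\log(4/\theta),
\]
which implies \eqref{eq:kl}. So no $u$ strictly separates $Z$ from the origin,
and $0\in Z$.
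\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $k=O(d/\epsilon)$. For large $C$, the size $2kM$ is therefore within the
stated bound, and $kf/n\le\theta/20$.

Call a panel \emph{clean} if it has no faulty member. For the analysis only, turn
each drawn panel into an \emph{ideal} panel by replacing each faulty entry with
an independent uniform member of $\calN$. The $2M$ ideal fields are independent
with law $P$, and a clean panel reports its ideal field. Let $P_1$ and $P_2$ be
the empirical distributions of the ideal fields of Steps 1 and 2. Let $X'$ be the
set that Step 1 would produce from the ideal fields. Put $L=10^d$. We claim that,
with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] in each step, at most $\theta M/10$ panels are not clean;
\item[(ii)] $|\depth_{P_1}(x)-\depth_P(x)|\le\theta/10$ for all $x\in X'$;
\item[(iii)] $|\depth_{P_2}(x)-\depth_P(x)|\le\theta/10$ for all $x\in X$.
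\end{enumerate}
By Hoeffding's inequality, (i) fails with probability at most
$2e^{-M\theta^2/200}$. For a \emph{fixed} $x$ and $M'$ independent fields of law
$P$, the Vapnik--Chervonenkis inequality for halfspaces
\cite[Theorem 12.5]{DGL} shows that the empirical depth differs from
$\depth_P(x)$ by more than $t$ with probability at most
$8(M'+1)^{d+1}e^{-M't^2/32}$.

For (ii), fix a sequence of $L$ panel indices and a position in its list. The
resulting point is independent of the other ideal fields of Step 1, of which
there are at least $M-L$. Apply the inequality to them with $t=\theta/20$.
Restoring the omitted fields changes the empirical depth by at most
$L/M\le\theta/20$. For (iii), the set $X$ is determined before the coins of
Step 2 are tossed, whatever the faulty agents do. In each case a union bound over
at most $M^L\Lambda(d,\kappa)$ points applies. The claim therefore holds once
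$M\theta^2$ exceeds a constant multiple of
\[
(L+d+1)\log(M+1)+\log\Lambda(d,\kappa)+\log(1/\delta),
\]
which is the case for large $C_0$.

Assume (i)--(iii). Apply Theorem~\ref{thm:lists} to the empirical distribution of
the clean panel fields of Step 1. This gives $x^*\in X\cap X'$ with
$\depth_{P_1}(x^*)\ge0.9\,\theta$. By (ii), $\depth_P(x^*)\ge0.8\,\theta$. By (i)
and (iii), $\depth_{\widehat P}$ and $\depth_P$ differ by at most $0.2\,\theta$
on $X$. Hence $\depth_P(\tilde x)\ge0.4\,\theta$, and Lemma~\ref{lem:entropy}
provides $\alpha$.

Finally, the left side of \eqref{eq:kl} is the average over $\calN$ of
$\varphi(|\calN|\alpha_i)$, where $\varphi(t)=t\log t-t+1\ge0$. We have
$\varphi(t)>1/7$ for $t\le1/2$. So at most $\epsilon|\calN|/2$ non-faulty agents
have $\alpha_i\le\frac1{2|\calN|}$. Since $f\le\epsilon n/2$, at least
$(1-\epsilon)n$ have larger weight.
\end{proof}

\subsection{Construction of the Lists}\label{sec:lists}

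We prove Theorem~\ref{thm:lists} by induction on the dimension.
Lemma~\ref{lem:scale} uses two fields to move to a scale at which the population
disagrees. Lemma~\ref{lem:flat} finds a point at which many of the vectors $g(y)$
lie very close to a subspace and surround the origin within it, with a margin.
Because of the margin, the point and the subspace can be rounded to finite nets.
Lemma~\ref{lem:reduce} then cancels the components in that subspace exactly,
which leaves a problem of the same kind in fewer dimensions.

The changes of coordinates $g\mapsto\varrho^{-1}O^{\mathsf T}g(z+\varrho O\,\cdot)$,
with $\varrho>0$ and $O$ orthogonal, preserve $\calM(d,\kappa)$ and depth. For
fields $g,g'$ with $|g'(0)|\le\kappa$, define
\[
g\star g'=\lambda g+(1-\lambda)g',
\]
where $\lambda\in[0,1]$ is the largest number for which this field has norm at
most $3\kappa$ at $0$.

\begin{lemma}\label{lem:scale}
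Let $P$ be a population such that no zero of a field in its support has depth at
least $1/2$. Then two fields in the support have zeros $z\ne z'$ with the
following property. In coordinates with origin $z$ and unit of length $|z-z'|$,
there is a population $Q$, consisting of fields $g\star g'$ with $g,g'$ in the
support of $P$, such that for all $x$,
\begin{equation}\label{eq:normal}
Q\{g:|g(0)|\le3\kappa\}=1,\qquad Q\{g:|g(x)|<\tfrac12\}\le\tfrac12,
\end{equation}
and $\depth_P(x)\ge\frac12\depth_Q(x)$.
\end{lemma}

\begin{proof}
Among closed balls centered at zeros of fields in the support, take one of least
radius that contains the zeros of a set of fields of mass at least $1/2$. Let $z$
be its center and $A$ the set of all fields with zeros in it. The radius is
positive by hypothesis, so it equals $|z-z'|$ for another zero $z'$. Pass to the
stated coordinates. Then $|g(0)|\le\kappa$ for $g\in A$. Let $Q$ be the law of
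$g\star g'$ for independent $g\sim P$ and $g'\sim P(\cdot\mid A)$. The first part
of \eqref{eq:normal} is immediate, and $g\star g'=g$ whenever $g\in A$.

If $|x|\ge3/2$, every $g\in A$ has $|g(x)|\ge1/2$, which gives the second part.
Let $|x|<3/2$. If $\lambda<1$, then $g\star g'$ has norm $3\kappa$ at $0$, and
hence norm at least $3\kappa/2$ at $x$. The fields $g$ with $|g(x)|<1/2$ have
zeros at mutual distances less than $1$. By minimality of the radius, their
$P$-mass is less than $1/2$.

For the last claim, fix $u$ and let $p=P\{g:\ip u{g(x)}\ge0\}$. If
$\ip{u}{(g\star g')(x)}\ge0$, then either $\ip u{g(x)}\ge0$, or else $g\notin A$
and $\ip u{g'(x)}\ge0$. The probability of this is at most
$p+(1-P(A))\,p/P(A)\le2p$.
\end{proof}

Let $W$ be the closed ball of radius $3\kappa$ about $0$, and put
\[
\sigma_0=\frac1{1000\,d\kappa^2},\qquad\sigma_j=\sigma_{j-1}^6,\qquad
a_j=4^{-j-1},\qquad\eta_j=\frac{a_j}{j+2}.
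\]
The mass $\eta_j$ depends only on $j$. This is why the depth in
Theorem~\ref{thm:lists} is singly exponential in $d$ and independent of $\kappa$.

\begin{lemma}\label{lem:flat}
Let $Q$ satisfy \eqref{eq:normal} for all $x$. There are $y\in W$ and a subspace
$U$ of dimension $j\ge1$ such that, for every unit vector $u\in U$,
\[
Q\{g:\dist(g(y),U)\le\sigma_j^2\text{ and }\ip u{g(y)}\ge\sigma_j\}\ge\eta_j .
\]
\end{lemma}

\begin{proof}
Every field in the support satisfies $|g|\le6\kappa^2$ on $W$ and
$\ip{g(x)}x\ge0$ on $\partial W$. Call $x\in W$ \emph{$j$-flat} if some
$j$-dimensional subspace $U$ satisfies
\[
Q\{g:\dist(g(x),U)>\sigma_j^4\}\le a_j .
\]
Every point is $d$-flat, and by \eqref{eq:normal} no point is $0$-flat. Let
$j(x)\ge1$ be the least $j$ for which $x$ is $j$-flat, and let $U(x)$ be a
subspace that shows this.

Suppose that the lemma is false. Then each $x\in W$ has a unit vector
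$u(x)\in U(x)$ such that the set
\[
D(x)=\{g:\dist(g(x),U(x))\le\sigma_{j(x)}^2\text{ and }
\ip{u(x)}{g(x)}\le-\sigma_{j(x)}\}
\]
has mass less than $\eta_{j(x)}$. Apply Lemma~\ref{lem:brouwer}, with balls of
radius $\sigma_d^4/(2\kappa)$ as neighborhoods, to obtain $x$, $x_p$ and
$\lambda_p$. Write $j_p,U_p,u_p,D_p$ for the data at $x_p$, and put
\[
E_p=\{g:\dist(g(x_p),U_p)>\sigma_{j_p}^4\},\qquad\text{so that }
Q(E_p)\le a_{j_p}.
\]
The values of a field at any two of the points $x,x_p$ differ by at most
$\sigma_d^4$. For every $g$ in the support,
\begin{equation}\label{eq:dep}
\sum_p\lambda_p\ip{u_p}{g(x)}\le0 .
\end{equation}

\emph{Step (a). If $j_p=j_q=j$ and $g\notin E_p$, then
$\dist(g(x_q),U_q)\le\sigma_j^2$.}
Let $e$ be a unit vector orthogonal to $U_q$, and let $e'$ be its projection onto
$U_p$. For $g\notin E_p\cup E_q$ we have $|\ip e{g(x_p)}|\le2\sigma_j^4$ and
$|\ip{e-e'}{g(x_p)}|\le\sigma_j^4$. Hence $|\ip{e'}{g(x_p)}|\le3\sigma_j^4$. If
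$|e'|>\sigma_j^3$, then all these vectors $g(x_p)$ lie within
$3\sigma_j+\sigma_j^4\le\sigma_{j-1}^4$ of $U_p\cap(e')^\perp$. Since
$2a_j\le a_{j-1}$, the point $x_p$ would be $(j-1)$-flat. So $|e'|\le\sigma_j^3$.
For every $g\notin E_p$ it follows that
\[
|\ip e{g(x_q)}|\le6\kappa^2\sigma_j^3+2\sigma_j^4\le\sigma_j^2 .
\]

\emph{Step (b). Let $v$ be a convex combination of vectors $u_q$ with $j_q=j$,
and let $j_p=j$. Then $\ip v{g(x)}\ge-2\sigma_j$ for all $g$ outside $E_p$ and
outside a further set of mass at most $(j+1)\eta_j$.}
By Carath\'eodory's theorem in $U_p$, some convex combination $v'$ of at most
$j+1$ of these $u_q$ has the same projection onto $U_p$ as $v$. Exclude $E_p$ and
the corresponding sets $D_q$. By Step (a), the remaining fields satisfy
$\ip{u_q}{g(x_q)}>-\sigma_j$ for those $q$, so
$\ip{v'}{g(x)}\ge-\sigma_j-\sigma_j^4$. The vector $v-v'$ is orthogonal to $U_p$
and has norm at most $2$, so $|\ip{v-v'}{g(x)}|\le4\sigma_j^4$. Adding the two
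bounds proves the claim.

\emph{Step (c). A contradiction.}
Choose $p$ to maximize $\lambda_p\sigma_{j_p}$, and let $j=j_p$. Then
$\lambda_q/\lambda_p\le\sigma_j/\sigma_{j_q}$ for all $q$. For each $j'\ge j$
that occurs among the indices $q\ne p$, apply Step (b) to the normalized sum of
the terms $\lambda_qu_q$ with $q\ne p$ and $j_q=j'$. When $j'=j$, use the set
$E_p$ in that step. Exclude all the resulting sets, together with $E_p$ and
$D_p$. The excluded mass is at most
\[
\sum_{j'\ge j}\big(a_{j'}+(j'+2)\eta_{j'}\big)\le\tfrac83a_j<a_{j-1}.
\]
For each remaining field, \eqref{eq:dep} gives
\[
\ip{u_p}{g(x)}\le
\sum_{q\ne p:\,j_q\ge j}2\sigma_{j_q}\frac{\lambda_q}{\lambda_p}
+\sum_{q:\,j_q<j}6\kappa^2\frac{\lambda_q}{\lambda_p}
\le6d\kappa^2\frac{\sigma_j}{\sigma_{j-1}}\le\tfrac12\sigma_{j-1}^4 ,
\]
since there are at most $d$ terms. Also $\ip{u_p}{g(x_p)}>-\sigma_j$, because
$g\notin E_p\cup D_p$. Therefore $g(x_p)$ lies within
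$\frac12\sigma_{j-1}^4+2\sigma_j^4\le\sigma_{j-1}^4$ of $U_p\cap u_p^\perp$. So
$x_p$ is $(j-1)$-flat, contrary to the definition of $j_p$.
\end{proof}

In the next lemma we write $\R^d=\R^j\times\R^{d-j}$ and $g=(g^1,g^2)$, where
$1\le j\le d$. The standard basis of $\R^j$ is $e_1,\dots,e_j$.

\begin{lemma}\label{lem:reduce}
Let $0<\tau\le\sigma/(40d\kappa^2)$. Let $T\subset\calM(d,\kappa)$ be finite,
with $|g^2(0)|\le\tau$ for all $g\in T$ and
$\pm\sigma e_a\in\conv\{g^1(0):g\in T\}$ for $a=1,\dots,j$. Then there is
$g_T\in\calM(d-j,3\kappa)$ with $|g_T(0)|\le2\tau$ such that
\begin{equation}\label{eq:lift}
\big(0,\tfrac12g_T(\xi)\big)\in\conv\{g(0,\xi):g\in T\}
\qquad\text{whenever }|\xi|\le2\tau .
\end{equation}
\end{lemma}

\begin{proof}
Restrict all fields to $\{0\}\times\R^{d-j}$ and regard them as functions of
$\xi$. Choose convex combinations $G_a^\pm$ of the members of $T$ whose first
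components at $0$ are $\pm\sigma e_a$. Let $G$ be the average of these $2j$
maps. Let $J(\xi)$ be the $d\times j$ matrix with columns
$\frac12(G_a^+(\xi)-G_a^-(\xi))$, with upper block $J^1$ and lower block $J^2$.
Then $G^1(0)=0$ and $J^1(0)=\sigma I$, and $J$ is $d\kappa$-Lipschitz in operator
norm.

Let $B$ be the ball $|\xi|\le\rho$, where $\rho=2\tau\le\sigma/(20d\kappa^2)$. On
$B$ we have $\|J^1-\sigma I\|\le\sigma/2$. So $c=-(J^1)^{-1}G^1$ is defined
there, and
\[
|c|\le2\kappa\rho/\sigma\le1/(10d\kappa).
\]
The identity
\[
J^1(\xi)\big(c(\xi)-c(\xi')\big)
=G^1(\xi')-G^1(\xi)+\big(J^1(\xi')-J^1(\xi)\big)c(\xi')
\]
shows that $c$ is $(3\kappa/\sigma)$-Lipschitz on $B$. The vector $G+Jc$ has
first component zero. It is a convex combination of the $G_a^\pm$, with
coefficients $\frac1{2j}\pm\frac{c_a}2\ge0$.

Put $r=J^2c$, so that $r(0)=0$. On $B$ we have
$\|J^2\|\le d\tau+d\kappa\rho\le2d\kappa\rho$. The Lipschitz constant of $r$ on
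$B$ is thus at most
\[
\frac{d\kappa}{10d\kappa}+2d\kappa\rho\cdot\frac{3\kappa}\sigma
\le\frac1{10}+\frac3{10}<\frac12 .
\]
Define $g_T=2(G^2+r\circ\Pi_B)$ on all of $\R^{d-j}$, where $\Pi_B$ is the
projection onto $B$. Since $G^2\in\calM(d-j,\kappa)$, we get
$g_T\in\calM(d-j,2\kappa+1)$. Moreover $|g_T(0)|\le2\tau$, and
$(0,\frac12g_T)=G+Jc$ on $B$.
\end{proof}

For each $j,\sigma,\tau$ and each such $T$, fix one choice of $g_T$.

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
For $d=0$ the list consists of the only point. Let $d\ge1$, and assume the
theorem in smaller dimensions for all $\kappa$.

\emph{The map.} For each $j\in\{1,\dots,d\}$, fix a $(\sigma_j^2/\kappa)$-net of
$W$ and a $(\sigma_j^2/(6\kappa^2))$-net of the orthogonal group in operator
norm. A \emph{$j$-frame} is a pair consisting of one element of each net. We use
it as a new origin and new axes. By the usual volume bound, we may assume that
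there are at most
$(9\kappa^2/\sigma_j^2)^d(18\kappa^2/\sigma_j^2)^{d^2}\le\sigma_d^{-6d^2}$
$j$-frames.

Given a sequence of $10^d$ fields, put the zero $z$ of the first field on the
list. If the second field has a zero $z'\ne z$, pass to coordinates with origin
$z$ and unit $|z-z'|$. Then do the following for each $j$ and each $j$-frame.
\begin{enumerate}
\item Read the subsequent entries as $10^{d-j}$ runs, each of $2j(j+1)$ pairs.
There are enough entries, since $2+4j(j+1)10^{d-j}\le10^d$.
\item Apply $\star$ to each pair, and express the results in the frame. Each run
gives a set $T$.
\item Form the fields $g_T$ of Lemma~\ref{lem:reduce}, with $\sigma=\sigma_j/2$
and $\tau=3\sigma_j^2$. These values satisfy $\tau\le\sigma/(40d\kappa^2)$.
\item For each $\xi$ on the list that $\calL_{d-j,3\kappa}$ assigns to these
$10^{d-j}$ fields, add the point $(0,\xi)$, expressed in the original
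coordinates.
\end{enumerate}
If one of these operations is undefined, skip the frame. We obtain
\[
\Lambda(d,\kappa)\le1+d\,\sigma_d^{-6d^2}\max_{1\le j\le d}\Lambda(d-j,3\kappa).
\]
The recursion has at most $d$ levels, and the second parameter never exceeds
$3^d\kappa$. Hence $\log\Lambda(d,\kappa)=O(d^46^d\log(2\kappa))$.

\emph{Choice of the frame.} Let $P$ be a population. If the zero of a field in
its support has depth at least $1/2$, put that field first and we are done.
Otherwise take the two fields and the population $Q$ of Lemma~\ref{lem:scale},
and take $y,U,j$ from Lemma~\ref{lem:flat}. Choose an orthogonal matrix whose
first $j$ columns span $U$, and round it and $y$ to a $j$-frame. Rounding changes
the coordinate vector of each $g(y)$ by at most $2\sigma_j^2$. So in this frame,
for every unit $u\in\R^j$,
\begin{equation}\label{eq:rounded}
Q\{g:|g^2(0)|\le\tau\text{ and }\ip u{g^1(0)}\ge\sigma\}\ge\eta_j .
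\end{equation}

\emph{A population in dimension $d-j$.} Start with the restriction of $Q$ to
$\{g:|g^2(0)|\le\tau\}$, and remove mass from it as follows. As long as less than
$\eta_j$ has been removed, \eqref{eq:rounded} shows that the convex hull of the
vectors $g^1(0)$ in the remaining support contains the ball of radius $\sigma$.
Carath\'eodory's theorem, applied to the $2j$ points $\pm\sigma e_a$, gives a set
$T$ of at most $2j(j+1)$ remaining fields that satisfies the hypotheses of
Lemma~\ref{lem:reduce}. Let $\nu(T)$ be the least remaining mass of a member of
$T$, and subtract it from each member. The support shrinks each time, so the
process stops. At that point
\begin{equation}\label{eq:packing}
|\nu|:=\sum_T\nu(T)\ge\frac{\eta_j}{2j(j+1)},\qquad
\sum_{T\ni g}\nu(T)\le Q(\{g\})\quad\text{for every }g .
\end{equation}
Let $Q'$ be the law of $g_T$ when $T$ has law $\nu/|\nu|$. By induction, some
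$10^{d-j}$ of the fields $g_T$ have a point $\xi$ on their list with
$\depth_{Q'}(\xi)\ge400^{-(d-j)}$. By construction, $x=(0,\xi)$ is then on the
list of a sequence from the support of $P$; runs are padded by repetition.

\emph{The depth of $x$.} If $|\xi|>2\tau$, then
$\ip{\xi}{g_T(\xi)}\ge|\xi|^2-2\tau|\xi|>0$ for every $T$, and $\xi$ would have
depth $0$. So $|\xi|\le2\tau$, and \eqref{eq:lift} applies. Fix
$u=(u^1,u^2)\in\R^d$. The sets $T$ with $\ip{u^2}{g_T(\xi)}\ge0$ have $\nu$-mass
at least $400^{-(d-j)}|\nu|$. By \eqref{eq:lift}, each of them contains a field
$g$ with $\ip u{g(x)}\ge0$. By \eqref{eq:packing} and Lemma~\ref{lem:scale},
\[
\depth_P(x)\ge\tfrac12\depth_Q(x)\ge\tfrac12\,400^{-(d-j)}|\nu|
\ge\frac{400^{-(d-j)}}{16\cdot4^j\,j(j+1)(j+2)}\ge400^{-d}.
\]
The last step uses $j(j+1)(j+2)\le6^j$ and $16\cdot24^j\le400^j$.
\end{proof}

\section{Extensions}\label{sec:ext}

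The bound on the condition number is needed only for most agents. Non-faulty
agents whose convex costs lie outside $\calC_\kappa$ can be counted as faulty in
Theorem~\ref{thm:upper}. We do not know whether the factor $\log\kappa$ in the
committee size can be removed for $d\ge2$, or whether the theorem extends to all
the convex costs admitted in \cite{SV1}. Theorem~\ref{thm:lower} applies to that
larger class as it stands.

We have not optimized the constant $C$, and the exact base of the exponential in
\eqref{eq:main} is open. Our measure of cost is the number of agents consulted.
The list $X$ in Algorithm 2 has size independent of $n$, but our bound on it is
doubly exponential in $d$.

Both results concern exact solutions, as Problem 3 requires. The costs used in
Theorem~\ref{thm:lower} vary on very small scales. The theorem does not rule out
small committees whose output lies within a fixed positive distance of a
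solution.

\section{Summary}\label{sec:sum}

We have determined, up to the base of an exponential, how many agents a small
committee can represent in Byzantine optimization with smooth, strongly convex
costs. When every agent reports, each fault costs at most $d+1$ agents their
weight. With a committee of sublinear size it costs $2^{\Theta(d)}$ agents. A
committee whose size is independent of $n$ attains a loss of this order, and a
loss below $2^{\lfloor d/2\rfloor}$ per fault requires consulting as many agents
as are to receive weight.

\begin{thebibliography}{99}\small

\bibitem{ADS1} F.~Areces, J.~Duchi and M.~Sommers. Finding a stationary point of
a stochastic convex problem. arXiv:2607.06883, 2026.

\bibitem{ADS2} F.~Areces, J.~Duchi and M.~Sommers. Random tilts to find
stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

\bibitem{Br} G.~Bracha. An $O(\log n)$ expected rounds randomized Byzantine
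generals protocol. \emph{J. ACM} 34, 1987.

\bibitem{CC} G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized
solutions and confidence levels. \emph{Math. Program.} 102, 2005.

\bibitem{CEMST} K.~L. Clarkson, D.~Eppstein, G.~L. Miller, C.~Sturtivant and
S.-H. Teng. Approximating center points with iterative Radon points.
\emph{Internat. J. Comput. Geom. Appl.} 6, 1996.

\bibitem{Cs} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a
conditional limit theorem. \emph{Ann. Probab.} 12, 1984.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory
of Pattern Recognition}. Springer, 1996.

\bibitem{DGP} M.~Dufay, D.~Ghinea and A.~Paramonov. General convex agreement with
near-optimal communication. arXiv:2602.21411, 2026.

\bibitem{FS} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for
Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018.

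\bibitem{Gr} J.~Greenberg. Consistent majority rules over compact sets of
alternatives. \emph{Econometrica} 47, 1979.

\bibitem{GV} N.~Gupta and N.~H. Vaidya. Resilience in collaborative optimization:
redundant and independent cost functions. arXiv:2003.09675, 2020.

\bibitem{ISN} M.~Ito, A.~Saito and T.~Nishizeki. Secret sharing scheme realizing
general access structure. \emph{IEEE Globecom}, 1987.

\bibitem{KXS} K.~Kuwaranancharoen, L.~Xin and S.~Sundaram. Scalable distributed
optimization of multi-dimensional functions despite Byzantine adversaries.
arXiv:2403.06502, 2024.

\bibitem{LW} N.~Littlestone and M.~Warmuth. Relating data compression and
learnability. Manuscript, 1986.

\bibitem{MW} W.~Mulzer and D.~Werner. Approximating Tverberg points in linear
time for any fixed dimension. \emph{Discrete Comput. Geom.} 50, 2013.

\bibitem{Sc} N.~Schofield. Social equilibrium and cycles on compact sets.
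\emph{J. Econom. Theory} 33, 1984.

\bibitem{St} J.~Strnad. The structure of continuous-valued neutral monotonic
social functions. \emph{Soc. Choice Welf.} 2, 1985.

\bibitem{SV1} L.~Su and N.~Vaidya. Byzantine multi-agent optimization: Part I.
arXiv:1506.04681, 2015.

\bibitem{SV3} L.~Su and N.~Vaidya. Fault-tolerant multi-agent optimization:
Part III. arXiv:1509.01864, 2015.

\bibitem{TR} L.~Tian and J.~O. Royset. Failure of uniform laws of large numbers
for subdifferentials and beyond. arXiv:2511.16568, 2025.

\bibitem{VG} N.~H. Vaidya and V.~K. Garg. Byzantine vector consensus in complete
graphs. arXiv:1302.2543, 2013.

\bibitem{YCRB} D.~Yin, Y.~Chen, K.~Ramchandran and P.~Bartlett. Byzantine-robust
distributed learning: towards optimal statistical rates. arXiv:1803.01498, 2018.

\bibitem{ZLVL} J.~Zhu, Y.~Lin, A.~Velasquez and J.~Liu. Resilient distributed
optimization. arXiv:2209.13095, 2022.

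\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Decreasing $\beta$ makes Problem 3 easier, so we assume $\beta\le1$. Call a
probability vector on $\calV$ \emph{spread} if at least $\gamma$ of its entries
are at least $\beta$. Fix a large integer $r$. Let $B_1,\dots,B_K$ list the
subsets of $\calV$ of size $\gamma-1$, each repeated $r$ times.

The first lemma constructs the votes.

\begin{lemma}\label{lem:secret}
For every $c>0$ there are $\mu>0$, pairwise disjoint closed intervals
$I_z\subset[-c,c]$ indexed by $z\in\{0,1\}^K$, and smooth functions
$\phi_i^z:\R\to[-2,2]$ with compactly supported derivatives, such that:
\begin{enumerate}
\item[(a)] if $i\in B_k$, then $\phi_i^z$ does not depend on $z_k$;
\item[(b)] if $\alpha$ is spread, then $\sum_i\alpha_i\phi_i^z(t)\ge\mu$ for $t$
to the right of $I_z$, and $\sum_i\alpha_i\phi_i^z(t)\le-\mu$ for $t$ to the left
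of $I_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $I_\emptyset=[-c,c]$. For a binary word $v$, let $I_{v0}$ and $I_{v1}$ be the
second and fourth fifths of $I_v$. Let $\psi_v$ be smooth and non-decreasing,
equal to $-1$ to the left of $I_v$, to $0$ on the middle three fifths of $I_v$,
and to $1$ to the right of $I_v$. For $1\le k\le K$ and $e\in\{0,1\}$, choose a
smooth, compactly supported $\Psi_{k,e}:\R\to[-1,1]$ that agrees with $\psi_{ve}$
on $I_v$ for every word $v$ of length $k-1$. This is possible because those
intervals are disjoint. With $\zeta=\beta/4$, define
\[
\phi_i^z=\psi_\emptyset+\sum_{1\le k\le K:\ i\notin B_k}\zeta^k\,\Psi_{k,z_k}.
\]
Property (a) is clear. Regard $\psi_\emptyset$ as the term of index $0$, with
$B_0=\emptyset$.

Let $t$ lie to the right of $I_z$, and let $k\ge0$ be least such that
$t\notin I_{z_1\cdots z_k}$. Then $t$ lies to the right of this interval. A term
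of index $k'<k$ has value $\zeta^{k'}\psi_{z_1\cdots z_{k'}}(t)$. This is
non-negative, because that function is non-decreasing and vanishes on $I_z$. The
term of index $k$ has value $\zeta^k$ for every $i\notin B_k$. Since
$|B_k|<\gamma$, one such $i$ has $\alpha_i\ge\beta$. The later terms sum to at
least $-2\zeta^{k+1}$. Hence
\[
\sum_i\alpha_i\phi_i^z(t)\ge\beta\zeta^k-2\zeta^{k+1}
\ge\tfrac12\beta\zeta^K=:\mu .
\]
The other side is symmetric.
\end{proof}

The second lemma lets an agent's preferred value in each coordinate depend freely
on the earlier coordinates.

\begin{lemma}\label{lem:realize}
Let $\kappa>1$ and $0<\nu\le1$. Let $\mathcal T$ be a finite set of smooth maps
$T:\R^d\to[-2,2]^d$ with bounded first and second derivatives, such that each
component $T_p(y)$ depends only on $y_1,\dots,y_{p-1}$. Then there are an
invertible linear change of variables $y=y(x)$ and costs $h_T\in\calC_\kappa$,
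$T\in\mathcal T$, with the following property. If $x$ minimizes a convex
combination $\sum_T\alpha_Th_T$, then
\[
\Big|y_p-\sum_T\alpha_TT_p(y)\Big|\le\nu\qquad(1\le p\le d).
\]
\end{lemma}

\begin{proof}
Choose $0<\varepsilon<1/3$ with $(1+3\varepsilon)/(1-3\varepsilon)\le\kappa$.
Choose a smooth bounded function $\omega$ with $\omega(t)=t$ on $[-3,3]$,
$0\le\omega'\le1$ and $|\omega''|\le\varepsilon$. For small $\lambda>0$ put
$y_p=\lambda^{-p}x_p$ and
\[
h_T(x)=\tfrac12|x|^2-\sum_{q=1}^d\lambda^{2q}\,T_q(y)\,\omega(y_q).
\]
The second derivative of the $q$-th summand with respect to $x_p$ and $x_{p'}$ is
\[
\lambda^{2q-p-p'}\,\partial_{y_p}\partial_{y_{p'}}\big(T_q(y)\omega(y_q)\big).
\]
It vanishes unless $p,p'\le q$. It is $O(\lambda)$ uniformly unless $p=p'=q$, in
which case it equals $T_q\,\omega''(y_q)$. So
$\|\nabla^2h_T-I\|\le3\varepsilon$ for small $\lambda$, and
$h_T\in\calC_\kappa$.

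At a minimizer, differentiate with respect to $y_p$ and divide by
$\lambda^{2p}$. This gives
\[
y_p=\omega'(y_p)\sum_T\alpha_TT_p(y)+O(\lambda^2),
\]
uniformly in $\alpha$. Take $\lambda$ so small that the error is at most $\nu$.
Then $|y_p|\le3$, so $\omega'(y_p)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k^*$ be the value of the ceiling in the theorem. We may assume $k^*\ge1$.

\emph{The instances.} Choose disjoint \emph{groups} $G_{\rho,e}\subseteq\calV$,
for $1\le\rho\le R$ and $e\in\{-1,1\}^\ell$, each of size at most $f$, that
together contain $\min\{n,R2^\ell f\}$ agents. Empty groups are allowed.
\emph{Block} $\rho$ is the union of the groups $G_{\rho,e}$. Every spread vector
has entries of size at least $\beta$ in at least $k^*$ blocks.

Apply Lemma~\ref{lem:secret} with $c=2^{-\ell-3}\beta$, and put
$\nu=\min\{c,\mu/2\}$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on
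$(-\infty,0]$ and to $1$ on $[\mu/2,\infty)$. Give each block its own $2\ell$
coordinates of $y$, in the order
\[
w,\ t_1,\ s_1,\ t_2,\ \dots,\ s_{\ell-1},\ t_\ell .
\]
For each $z$ and each agent $i\in\calV$, define a map $T_i^z$. Its components in
the coordinates of block $\rho$ are given by the following table, and its
components in unused coordinates are zero.
\[
\begin{array}{c|c|c}
\text{coordinate}&i\in G_{\rho,e}&i\text{ not in block }\rho\\[2pt]\hline
w&1&0\\[2pt]
t_j&e_j\prod_{j'<j}\chi(e_{j'}s_{j'})&0\\[2pt]
s_j&\phi_i^z(t_j)&\phi_i^z(t_j)
\end{array}
\]
Apply Lemma~\ref{lem:realize} once to the set of all the maps $T_i^z$, and let
$h_i^z$ be the cost assigned to $T_i^z$. If $i\in B_k$, then $h_i^z$ does not
depend on $z_k$.

Choose $z$ uniformly. Independently, choose $(\rho,e)$ uniformly and let
$\calF=G_{\rho,e}$. Every agent $i$, faulty or not, follows the protocol with
cost $h_i^z$. Thus the choice of the faulty group is independent of $z$ and the
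output.

\emph{The output misses the secret interval.} Say that a point \emph{misses} if
none of its $R\ell$ coordinates of type $t_j$ lies in $I_z$. Fix the coins, a set
$S$ with $|S|<\gamma$, and $a\in\{0,1\}^b$. At least $r$ indices $k$ have
$S\subseteq B_k$, and the point $\Phi(S,(h_i^z)_{i\in S},a)$ does not depend on
the corresponding bits of $z$. Condition on all the other bits. The intervals
$I_z$ are disjoint, so this point misses with probability at least $1-d\,2^{-r}$.
By a union bound over $S$ and $a$, the output misses with probability at least
$1-d\,2^{n+b-r}$.

\emph{A point that misses depends on particular groups.} Fix $z$ and a point $x$
that misses. In block $\rho$, put $e^\rho_j=1$ if $t_j$ lies to the right of
$I_z$, and $e_j^\rho=-1$ otherwise. Call the block \emph{loaded} if its
coordinate $w$ is at least $\beta-\nu$. These notions depend only on $x$ and $z$.

Suppose that $x$ minimizes $\sum_i\alpha_ih_i^z$ for a spread vector $\alpha$.
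Write $\alpha(A)=\sum_{i\in A}\alpha_i$. By Lemma~\ref{lem:realize}, the
coordinate $w$ of each block is within $\nu$ of the total weight of that block.
So at least $k^*$ blocks are loaded. We claim that
\begin{equation}\label{eq:essential}
\alpha(G_{\rho,e^\rho})>0\qquad\text{for every loaded block }\rho .
\end{equation}
Fix such a block. Let $A_j$ be the union of its groups $G_{\rho,e}$ whose first
$j$ signs agree with $e^\rho$. Then $\alpha(A_0)\ge\beta-2\nu\ge\beta/2$.
Lemmas~\ref{lem:secret}(b) and \ref{lem:realize} give
\[
e_j^\rho s_j\ge\mu-\nu\ge\mu/2\qquad(1\le j<\ell).
\]
So the $t_j$-component of $T_i^z$ at this point equals $e^\rho_j$ for $i\in A_j$,
equals $-e^\rho_j$ for $i\in A_{j-1}\setminus A_j$, and is zero for all other
agents. Since $I_z\subset[-c,c]$, we have $e_j^\rho t_j\ge-c$.
Lemma~\ref{lem:realize} now gives
\[
2\alpha(A_j)-\alpha(A_{j-1})\ge e^\rho_jt_j-\nu\ge-2c\qquad(1\le j\le\ell).
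\]
Iterating,
\[
\alpha(A_\ell)\ge2^{-\ell}\alpha(A_0)-2c\ge2^{-\ell-2}\beta>0,
\]
which is \eqref{eq:essential}.

\emph{Conclusion.} Condition on $z$ and on an output that misses. A solution of
Problem 3 requires a spread vector $\alpha$ with $\alpha(\calF)=0$. If fewer than
$k^*$ blocks are loaded, the algorithm fails. Otherwise, by \eqref{eq:essential},
it fails whenever the faulty group is $G_{\rho,e^\rho}$ for a loaded block
$\rho$. This has probability at least $k^*/(R2^\ell)$. Averaging, some fixed $z$
and $\calF$ give failure probability at least
\[
\big(1-d\,2^{n+b-r}\big)\frac{k^*}{R2^\ell}.
\]
Letting $r\to\infty$ completes the proof.
\end{proof}

\end{document}
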